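# Reading Project Schedules off Arbitrary Finite Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In project scheduling with start-time dependent costs, jobs receive integral start times within a finite horizon, subject to minimal and maximal time lags. Möhring, Schulz, Stork, and Uetz (2003) showed that a feasible instance with non-negative costs is solved by a minimum cut in a certain time-indexed digraph. The main step of their proof repairs a minimum cut so that it crosses the chain of each job only once. We prove the same theorem, for the same digraph, without this step. In any cut of finite capacity, the last source-side nodes of the chains already form a feasible schedule, whose cost is at most the capacity of the cut. The argument inspects at most one arc per time lag and uses no result from network flow theory or polyhedral combinatorics.

## 1 Introduction

We study the problem of scheduling jobs at minimal total cost when each job has an arbitrary cost for each possible start time and the jobs are linked by time lags. There are no resource constraints. The problem arises, among other places, as the Lagrangian subproblem of resource-constrained project scheduling. Möhring, Schulz, Stork, and Uetz (2003) solve it in a digraph $D$ that has one chain of arcs per job and one arc on that chain per start time. Their Theorem 1 makes two assertions about feasible instances with non-negative costs. First, the feasible schedules correspond bijectively to the finite-capacity cuts that cross every chain once, with cost equal to capacity. Second, the minimum capacity over *all* cuts is the optimal cost.

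The difficulty lies in the second assertion, because a cut of $D$ may cross a chain several times. The original proof handles such cuts by a separate repair lemma. We show that they need no separate treatment. Start each job at the last node of its chain that lies on the source side. The usual verification that a cut respects the time lags then works for every cut of finite capacity, however often it crosses the chains. Since the first assertion requires this verification anyway, the second costs only one further line.

Section 2 begins with related work. It gives the model in Section 2.1 and the complete proof in Section 2.2, and it compares the proof with earlier arguments in Section 2.3. The digraph, the theorem, and the running time are due to Möhring et al. (2003). Our contribution is the shorter proof.

## 2 Schedules and Cuts

Reductions of this kind have been found several times; see Möhring, Schulz, Stork, and Uetz (2001) for a survey. Chang and Edmonds (1985) treat precedence-constrained unit jobs by means of minimum weight closures. Hochbaum and Naor (1994) reduce bounded integer programs with monotone two-variable inequalities to a closure problem, and Ishikawa (2003) gives a related construction for Markov random fields. The last two constructions contain arcs whose purpose is to forbid multiple crossings of a chain. The digraph $D$ has no such arcs, and the only earlier proof we know for $D$ itself is that of Möhring et al. (2003).

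The idea of selecting the last node comes from constraint satisfaction. For monotone constraints, and more generally for max-closed ones, the maxima of non-empty arc-consistent domains form a solution (Van Hentenryck, Deville, and Teng 1992; Jeavons and Cooper 1995). We apply this idea to the source side of a cut, but use no theorem from these papers.

We keep the notation of Möhring et al. (2003). The jobs are $J=\{0,\dots,n\}$, with integral processing times $p_j\ge 0$, and $T$ is the time horizon. A set $L\subseteq J\times J$ of $m$ time lags is given, with integral lengths $d_{ij}$ of arbitrary sign. An integral vector $S=(S_j)_{j\in J}$ is a *feasible schedule* if $0\le S_j\le T-p_j$ for all $j$ and
$$S_j\ge S_i+d_{ij}\qquad\text{for all }(i,j)\in L .$$
Tighter bounds on individual start times, such as $S_0=0$, may be imposed without affecting anything below. Starting job $j$ at time $t$ costs $w_{jt}$, and we put $w(S):=\sum_j w_{j,S_j}$.

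As in the original paper, we assume that a feasible schedule exists and that all $w_{jt}\ge 0$. The latter can always be arranged by adding a constant to all costs.

### 2.1 Integer programming model

Let $e(j)$ and $\ell(j)$ be the smallest and the largest value of $S_j$ over all feasible schedules. The time-indexed model (Pritsker, Watters, and Wolfe 1969; Christofides, Alvarez-Valdés, and Tamarit 1987) has variables $x_{jt}$, which are fixed to zero unless $e(j)\le t\le \ell(j)$:

$$
\begin{aligned}
\text{minimize}\quad & w(x)=\sum_j\sum_t w_{jt}x_{jt} && && (1)\\
\text{subject to}\quad & \sum_t x_{jt}=1, && j\in J, && (2)\\
& \sum_{s\ge t}x_{is}+\sum_{s<t+d_{ij}}x_{js}\le 1, && (i,j)\in L,\ t=0,\dots,T, && (3)\\
& x_{jt}\ge 0, && j\in J,\ t=0,\dots,T, && (4)\\
& x_{jt}\text{ integer}, && j\in J,\ t=0,\dots,T. && (5)
\end{aligned}
$$

By (2), (4), and (5), a solution $x$ selects one start time $S_j\in[e(j),\ell(j)]$ for each job. An inequality (3) fails precisely when $t\le S_i$ and $S_j<t+d_{ij}$, and such a $t$ exists precisely when $S_j<S_i+d_{ij}$. We may therefore identify the feasible solutions $x$ with the feasible schedules $S$, and then $w(x)=w(S)$.

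The earliest and the latest start times themselves satisfy the time lags:
$$e(i)+d_{ij}\le e(j)\quad\text{and}\quad \ell(i)+d_{ij}\le \ell(j),\qquad (i,j)\in L. \tag{6}$$
For the first inequality, take a feasible schedule with $S_j=e(j)$ and use $e(i)\le S_i$. For the second, take one with $S_i=\ell(i)$ and use $S_j\le\ell(j)$.

### 2.2 Reduction to a minimum cut problem

We recall the digraph $D$ of Möhring et al. (2003).

*Nodes.* Besides a source $a$ and a sink $b$, each job $j$ has a *chain* of nodes $v_{jt}$, $t=e(j),\dots,\ell(j)+1$.

*Arcs.* Consecutive nodes of a chain are joined by *assignment arcs* $(v_{jt},v_{j,t+1})$. The *auxiliary arcs* are $(a,v_{j,e(j)})$ and $(v_{j,\ell(j)+1},b)$, for $j\in J$. A time lag $(i,j)\in L$ contributes the *temporal arc* $(v_{it},v_{j,t+d_{ij}})$ whenever
$$e(i)<t\le\ell(i)\quad\text{and}\quad e(j)<t+d_{ij}\le \ell(j). \tag{7}$$

*Arc capacities.* The assignment arc $(v_{jt},v_{j,t+1})$ has capacity $w_{jt}$. All other arcs have infinite capacity.

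We denote an $a$-$b$-cut by its source side $X$, a node set that contains $a$ but not $b$. An arc *leaves* $X$ if its tail is in $X$ and its head is not. The capacity $c(X)$ is the total capacity of the arcs that leave $X$. The cut is *finite* if $c(X)<\infty$, that is, if no auxiliary or temporal arc leaves $X$.

**Definition 1.** *A cut $X$ is an $n$-cut if exactly one assignment arc of each chain leaves $X$.*

The proof rests on one lemma, which concerns all finite cuts.

**Lemma 1.** *For every finite cut $X$, the start times*
$$S_j:=\max\{t \mid v_{jt}\in X\},\qquad j\in J,$$
*form a feasible schedule $S=S(X)$, and $w(S(X))\le c(X)$.*

*Proof.* The auxiliary arcs force $v_{j,e(j)}\in X$ and $v_{j,\ell(j)+1}\notin X$. So $S_j$ is defined, $e(j)\le S_j\le\ell(j)$, and the assignment arc $(v_{j,S_j},v_{j,S_j+1})$ leaves $X$. As capacities are non-negative, $w(S)\le c(X)$.

Let $(i,j)\in L$. If $S_i+d_{ij}\le e(j)$, the time lag is satisfied. Otherwise (6) gives
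$$e(i)+d_{ij}\le e(j)<S_i+d_{ij}\le\ell(i)+d_{ij}\le\ell(j),$$
so (7) holds for $t=S_i$, and $(v_{i,S_i},v_{j,S_i+d_{ij}})$ is a temporal arc. Its tail is in $X$, hence so is its head. By the choice of $S_j$, we get $S_j\ge S_i+d_{ij}$. $\square$

**Theorem 1** (Möhring et al. 2003)**.** *Suppose that a feasible schedule exists and that the costs are non-negative.*

*(a) The rule*
$$x_{jt}=\begin{cases}1&\text{if the assignment arc }(v_{jt},v_{j,t+1})\text{ leaves }X,\\ 0&\text{otherwise}\end{cases} \tag{8}$$
*is a bijection from the finite $n$-cuts $X$ of $D$ onto the feasible solutions $x$ of* (1)–(5)*, and $c(X)=w(x)$.*

*(b) The minimum capacity of an $a$-$b$-cut of $D$ is the optimal value of* (1)–(5)*. Moreover, $S(X)$ is an optimal schedule for every minimum cut $X$.*

*Proof.* (a) For a feasible schedule $S$, let
$$X_S:=\{a\}\cup\{v_{jt}\mid j\in J,\ e(j)\le t\le S_j\}.$$
No auxiliary arc leaves $X_S$, since $e(j)\le S_j\le\ell(j)$. No temporal arc does either, since $t\le S_i$ implies $t+d_{ij}\le S_j$. The arcs that leave $X_S$ are thus exactly the assignment arcs $(v_{j,S_j},v_{j,S_j+1})$. Hence $X_S$ is a finite $n$-cut of capacity $w(S)$, and (8) maps it to $S$.

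Conversely, let $X$ be a finite $n$-cut. Each chain begins in $X$, ends outside $X$, and leaves $X$ only once, so it meets $X$ in an initial segment. Thus $X=X_{S(X)}$, and $S(X)$ is feasible by Lemma 1. The maps (8) and $S\mapsto X_S$ are therefore inverse to each other.

(b) Let $X$ be a minimum cut. It is finite because the cuts $X_S$ are. By Lemma 1, $S(X)$ is feasible, and every feasible schedule $S$ satisfies
$$w(S(X))\le c(X)\le c(X_S)=w(S).$$
So $S(X)$ is optimal, and the choice $S=S(X)$ shows that $c(X)=w(S(X))$. $\square$

This completes the proof. The repair lemma of Möhring et al. (2003, Lemma 1) and their running time now follow as consequences. In the time bounds we take $n$, $T$, and the logarithm to be at least 1.

**Corollary 1.** *Under the assumptions of Theorem 1, a minimum cut can be converted into an optimal schedule, and into an $n$-cut of the same capacity, in time $O(nT)$. If $m\ge n$, problem* (1)–(5) *can be solved in time $O(nmT^2\log(n^2T/m))$.*

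*Proof.* One scan of the chains yields $S(X)$ and $X_{S(X)}$, and both are optimal by Theorem 1. The values $e(j)$ and $\ell(j)$ are found by longest path computations in time $O(nm)$. The digraph $D$ has $O(nT)$ nodes and $O(mT)$ arcs, and its infinite capacities may be replaced by $1+\sum_{j,t}w_{jt}$. The bound follows because a minimum cut in a network with $N$ nodes and $M\ge N-1$ arcs can be computed in time $O(NM\log(N^2/M))$ (Goldberg and Tarjan 1988). $\square$

### 2.3 Further remarks

The original proof passes from a minimum cut to a schedule in two stages. It first truncates every chain at its first crossing and shows that the new cut is finite. For this, it supposes that a temporal arc leaves the new cut, translates that arc backwards in time, checks that the translate is still an arc of $D$, and derives a contradiction in the old cut. It then converts the resulting $n$-cut into a schedule, leaving the verification of the time lags to the reader (Möhring et al. 2003, Lemma 3). Our Lemma 1 is this second stage, written out in full and applied to the given cut. The first stage disappears.

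Another way to avoid the first stage is to add backward arcs of infinite capacity along the chains, as Ishikawa (2003) does. Every finite cut is then an $n$-cut. However, adding arcs could in principle raise the minimum cut capacity, so this alone does not prove part (b) for $D$. It also still requires the translations between cuts and schedules in both directions, and these make up all of our proof.

Finally, our argument never translates an arc in time, so it does not need the lags to be constant.

**Observation 1.** *Let a non-decreasing function $f_{ij}:\mathbb Z\to\mathbb Z$ be given for each $(i,j)\in L$. Replace $t+d_{ij}$ by $f_{ij}(t)$ in the time lags, in* (3)*, and in the definition of $D$. If a feasible schedule exists and the costs are non-negative, then Lemma 1 and Theorem 1 remain valid.*

*Proof.* Sections 2.1 and 2.2 use the map $t\mapsto t+d_{ij}$ only through two implications: $t\le t'$ gives $t+d_{ij}\le t'+d_{ij}$, and $t+d_{ij}<t'+d_{ij}$ gives $t<t'$. Both hold for every non-decreasing function. $\square$

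In this generality, truncation at the first crossing fails. Take two jobs with start times in $\{0,1,2\}$, zero costs, and the single constraint $S_2\ge 2S_1$. The only temporal arc is $(v_{1,1},v_{2,2})$, so
$$X=\{a,\ v_{1,0},\ v_{1,1},\ v_{2,0},\ v_{2,2}\}$$
is a minimum cut. Its first crossings give the infeasible start times $(1,0)$, whereas $S(X)=(1,2)$ is feasible. We record Observation 1 to show how the two proofs differ. For monotone linear constraints, solvability by a minimum cut computation is already known from Hochbaum and Naor (1994).

## 3 Conclusions

For a feasible instance with non-negative costs, every finite cut of $D$ yields a feasible schedule that costs no more than its capacity. Conversely, every feasible schedule yields a finite $n$-cut whose capacity equals its cost. These two facts, each checked directly on the arcs of $D$, give the theorem of Möhring et al. (2003) in full. Neither the proof nor the algorithm has to modify a cut before reading off the schedule.
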